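# Asymptotic equivalence for a multivariate partially linear model with an unknown error density

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the partially linear model on $[0,1]^q$, with a grid design or a random design and with bounded covariates of known law. Three components are unknown: the linear coefficient, a function with Lipschitz index $\alpha>q/2$, and the error density. The density is a perturbation, with Lipschitz index $s>1$, of a fixed reference density such as the normal. If $\alpha(s-1)>3q/4$, the model is shown to be globally asymptotically equivalent, in Le Cam's sense, to three separate problems linked only by an observed noise level. These are a direct sample from the error density, a normal location problem for the linear coefficient, and a Gaussian regression or white noise problem for the functional component. If $\alpha(s-1)<3q/4$, the model is not asymptotically equivalent to any experiment whose likelihood separates the error density from the regression parameters. The proofs rest on a Gaussian approximation for independent observations that holds in every dimension.

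*Key words and phrases:* Asymptotic equivalence, error density, Le Cam distance, partial linear model, statistical curvature, white noise.

## 1. Introduction

The partially linear model has been a standard example in semiparametric theory since Engle, Granger, Rice and Weiss (1986) and Robinson (1988). A recurring finding is that one component of the model can be estimated without paying for ignorance of the others. Such results are usually proved for one component, one loss and one estimator at a time. It is natural to ask whether the model itself comes apart, so that they hold for all decision problems at once.

We consider the model
$$Y_i=a+X_i'\beta+f(U_i)+\varepsilon_i,\qquad i=1,\dots,n,\tag{1.1}$$
where $X_i\in\mathbb R^p$, $U_i\in[0,1]^q$, and the errors are i.i.d., centered and independent of the covariates. Let $\varphi$ be the density of $a+\varepsilon_i$, so that the intercept is the mean of $\varphi$. The parameter is $\vartheta=(\beta,f,\varphi)$.

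Brown, Levine and Wang (2016), extending Wang, Brown and Cai (2011), studied (1.1) by difference sequences, leaving the error law unspecified. Their comparisons with an oracle concern the variance of an estimator of $\beta$ and the rate of an estimator of $f$. Schick (1993) constructed estimators of $\beta$ that adapt to the error law. Efromovich (2005) and Müller, Schick and Wefelmeyer (2012) studied estimation of the error law from residuals.

Le Cam's distance compares experiments over all bounded losses. Gaussian regression was related to white noise by Brown and Low (1996), Brown, Cai, Low and Zhang (2002) and Reiß (2008), and recently, for additive models, by Jirak, Meister and Rohde (2026). Grama and Nussbaum (2002) allowed a known non-Gaussian error density when $q=1$. Cai and Zhou (2009) treated the experiment formed by local medians. The closest result to ours is that of Carter (2007), who allowed Gaussian errors with unknown variance. We know of no equivalence theorem for the full regression experiment in which the error density is an infinite-dimensional parameter.

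This paper gives such a theorem and finds the smoothness it requires. Let $f$ have Lipschitz index $\alpha>q/2$, let $\varphi$ lie in the class of index $s>1$ defined in Section 2, and let the covariates be bounded with known law. We show that the three components separate completely if
$$\alpha(s-1)>\frac{3q}{4}.\tag{1.2}$$
If the inequality is reversed, no experiment with a separated likelihood approximates the model, whether Gaussian or not. For example, when $\alpha=s=2$ the model separates for $q=2$ and does not for $q=3$. The case of equality in (1.2) is not settled here.

Sections 2 and 3 treat deterministic and random designs. Section 4 gives a consequence for tests about $\beta$. The Appendix contains the proofs.

## 2. Deterministic design

Let $U_1,\dots,U_n$ enumerate the grid $\{0,1/m,\dots,1\}^q$, so that $n=(m+1)^q$. The $X_i$ are i.i.d. and bounded, with a fixed known law, mean zero and nonsingular covariance $\Sigma_X$.

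The Lipschitz ball $\Lambda^\alpha(M)$ consists of functions whose derivatives up to order $\lceil\alpha\rceil-1$ are bounded by $M$, those of highest order being Hölder with exponent $\alpha-\lceil\alpha\rceil+1$ and constant $M$. We fix $M>1$.

Fix a smooth positive density $\varphi_*$ on $\mathbb R$, with distribution function $F_*$. We assume that each derivative of $\log\varphi_*$ of order at least two is bounded, and that $\int e^{c|y|}\varphi_*(y)\,dy<\infty$ for some $c>0$. Normal and logistic densities qualify. For $s>1$ put
$$\mathcal P^s(M)=\Big\{\varphi=\varphi_*\cdot(w\circ F_*):\ w\in\Lambda^s(M)\text{ on }[0,1],\ w\ge 1/M,\ \int_0^1w=1\Big\}.$$
This is a class of the kind used by Nussbaum (1996), carried to the real line by $F_*$. We write $\psi=-\varphi'/\varphi$ for the score and $I(\varphi)=\int\psi^2\varphi$ for the Fisher information.

The experiment $\mathcal E_n$ observes the covariates and responses in (1.1), with parameter set
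$$\Theta=\mathbb R^p\times\Big\{f\in\Lambda^\alpha(M):\sum_if(U_i)=0\Big\}\times\mathcal P^s(M).$$

All sample spaces are standard Borel, and total variation means the supremum over events. The Le Cam distance $\Delta$ between two experiments is the infimum of those $\epsilon$ for which each can be carried by a Markov kernel to within $\epsilon$ of the other in total variation, uniformly in the parameter.

The limit experiment $\mathcal G_n$ is formed in two stages. First one observes
$$e_1^*,\dots,e_n^*\quad\text{i.i.d. with density }\varphi,\tag{2.1}$$
and computes from them an estimate $\hat I$ of $I(\varphi)$. Given (2.1), one then observes independent variables
$$b\sim N\big(\beta,(n\hat I\Sigma_X)^{-1}\big),\qquad Z_i\sim N\big(f(U_i),1/\hat I\big),\quad i=1,\dots,n.\tag{2.2}$$
The use of an observed noise level follows Carter (2007). It keeps (2.2) from carrying information about $\varphi$. We allow any $\hat I$ with values in a fixed compact subset of $(0,\infty)$ such that
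$$\sup_\varphi P\big(|\hat I-I(\varphi)|>n^{-\kappa}\big)\to0\quad\text{for some }\kappa>\frac q{4\alpha+2q}.\tag{2.3}$$

**Theorem 2.1.** *Let $\alpha>q/2$ and $\alpha(s-1)>3q/4$. Then estimators satisfying (2.3) exist, and for each of them $\Delta(\mathcal E_n,\mathcal G_n)\to0$.*

The likelihood of $\mathcal G_n$ is a product of three factors, one for each component. Say that an experiment *separates the error density* if it is dominated and has densities of the form $L_1(\beta,f;\omega)L_2(\varphi;\omega)$.

**Theorem 2.2.** *Let $\alpha>q/2$, $s>1$ and $\alpha(s-1)<3q/4$. For every sequence of experiments $\mathcal F_n$ on $\Theta$ that separate the error density,*
$$\liminf_{n\to\infty}\Delta(\mathcal E_n,\mathcal F_n)\ge 1/8.$$

Both theorems use the following approximation. Let $\mu_1,\dots,\mu_n$ be probability measures, $n\ge2$. For $v=(v_1,\dots,v_n)$ with $v_i$ bounded and $\int v_i\,d\mu_i=0$, put
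$$\|v\|^2=\sum_i\int v_i^2\,d\mu_i,\qquad \|v\|_\infty=\max_i\|v_i\|_{L^\infty(\mu_i)}.$$

**Lemma 2.3.** *Let $H_0\subset\dots\subset H_L$ be linear spaces of such vectors, with $\dim H_L\le n^2$ and $\|v\|_\infty^2\le\kappa_\ell\|v\|^2$ on $H_\ell$. Let $\mathcal V$ be a set of vectors $\gamma=\sum_\ell\gamma^{(\ell)}$ with $\gamma^{(\ell)}\in H_\ell$ and $\|\gamma\|_\infty\le1/2$. Then the Le Cam distance between $\{\bigotimes_i(1+\gamma_i)\mu_i:\gamma\in\mathcal V\}$ and the Gaussian shift $\{N(\gamma,\mathrm{Id}):\gamma\in\mathcal V\}$ on $H_L$ is at most*
$$C\log^2n\ \sup_{\gamma\in\mathcal V}\ \sum_{\ell=0}^L\big(\sqrt{\kappa_\ell}+\|\gamma\|_\infty\big)\|\gamma^{(\ell)}\|,\tag{2.4}$$
*where $C$ is an absolute constant.*

The proof combines a martingale embedding, in the spirit of Eldan, Mikulincer and Zhai (2020), with the ordered Gram–Schmidt procedure that Reiß (2008) used for random designs.

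**Remark 2.4.** Condition (1.2) says that the rate for estimating $f$, multiplied by the rate for estimating the score, is of smaller order than $n^{-1/2}$:
$$n^{-\alpha/(2\alpha+q)}\,n^{-(s-1)/(2s+1)}=o(n^{-1/2}).$$
When the product is larger, the data carry information on how the errors in these two estimates are related. This is an effect of statistical curvature in the sense of Efron (1975). It is small in each pair of directions but accumulates over many pairs.

**Remark 2.5.** Under the conditions of Theorem 2.1, a single randomization of the data produces (2.1) and (2.2) together. Any estimator, test or confidence band for a directly observed density, or for Gaussian regression with known variance, can be applied to its output. For uniformly bounded losses the risk differs from the risk in $\mathcal G_n$ by $o(1)$, uniformly over $\Theta$. Conversely, every procedure for (1.1) is matched by one for $\mathcal G_n$. The losses may involve all three components.

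## 3. Random Design Case

Now let $(X_i,U_i)$ be i.i.d. with a fixed known law. Assume that $X$ is bounded with mean zero, and that $U$ has a density $\varrho$ on $[0,1]^q$ bounded away from zero and infinity. Put
$$h(u)=E(X\mid U=u),\qquad \Sigma_*=E\big[(X-h(U))(X-h(U))'\big],$$
and assume that $\Sigma_*$ is nonsingular. No smoothness of $h$ or $\varrho$ is required. The centering condition in $\Theta$ becomes $\int f\varrho=0$.

The functional component now enters through $g=f+h'\beta$. The experiment $\mathcal G_n$ consists of (2.1) and, given (2.1), the independent observations
$$b\sim N\big(\beta,(n\hat I\Sigma_*)^{-1}\big),\qquad dZ(u)=g(u)\sqrt{\varrho(u)}\,du+(n\hat I)^{-1/2}dW(u),\tag{3.1}$$
where $dW$ is standard white noise on $[0,1]^q$.

**Theorem 3.6.** *Let $\alpha>q/2$ and $s>1$, and consider the random design just described.*

1. *If $\alpha(s-1)>3q/4$, then $\Delta(\mathcal E_n,\mathcal G_n)\to0$ for every $\hat I$ as in (2.3).*
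2. *If $\alpha(s-1)<3q/4$, then $\liminf\Delta(\mathcal E_n,\mathcal F_n)\ge1/8$ for every sequence $\mathcal F_n$ that separates the error density.*

**Remark 3.7.** The condition $\alpha>q/2$ is the usual one for white noise approximations, even with Gaussian errors; see Brown and Zhang (1998) and Reiß (2008). When $s\ge5/2$ it already implies (1.2). The kernels in our proofs depend on the law of the covariates and are not designed for computation.

## 4. Linear component related tests

Consider $H_0:C\beta=0$, where $C$ is an $r\times p$ matrix of rank $r$. Brown, Levine and Wang (2016) treated this problem for a grid and normal errors. Let $(e^*,b,Z)$ be the output of the kernel from $\mathcal E_n$ to $\mathcal G_n$. With $\Sigma_*=\Sigma_X$ on the grid, define
$$T=n\hat I\,(Cb)'(C\Sigma_*^{-1}C')^{-1}Cb.$$

**Theorem 4.8.** *Under the conditions of Theorem 2.1 or of Theorem 3.6(1), the following statements hold uniformly over $\Theta$.*

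1. *Under $H_0$, the law of $(T,e^*,Z)$ is within $o(1)$ in total variation of a law under which $T\sim\chi_r^2$ is independent of $(e^*,Z)$.*
2. *For fixed $t>0$, $P(T>t)=P(\chi^2_r(\eta)>t)+o(1)$, with noncentrality $\eta=nI(\varphi)(C\beta)'(C\Sigma_*^{-1}C')^{-1}C\beta$.*

The power is the one expected from efficient estimation (Schick, 1993). The additional content is the independence. The test keeps its asymptotic level conditionally on any diagnostic event determined by $(e^*,Z)$ whose probability is bounded away from zero.

## 5. Appendix

Constants $c,C>0$ may change from line to line and do not depend on $n$ or $\vartheta$. We write $x\lesssim y$ for $x\le C(\log n)^Cy$, whereas $\asymp$ hides only constants. Matrix norms are operator norms unless marked $F$.

### Proof of Lemma 2.3

We use two matrix inequalities. If $A_i$ are independent positive semidefinite matrices of order at most $n^2$ with $\|A_i\|\le\kappa$, the matrix Bernstein inequality (Tropp, 2012) gives
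$$E\Big\|\sum_i(A_i-EA_i)\Big\|^2\le C\kappa\Big\|\sum_iEA_i\Big\|\log n+C\kappa^2\log^2n.\tag{5.1}$$
If $R$ is upper triangular of order at most $n^2$, with nonnegative diagonal, and $G=R'R$, then
$$\|R-\mathrm{Id}\|\le C\log n\,\|G-\mathrm{Id}\|;\tag{5.2}$$
compare Edelman and Mascarenhas (1995). This is immediate if $\|G-\mathrm{Id}\|>1/2$. Otherwise let $R_x$ be the Cholesky factor of $\mathrm{Id}+x(G-\mathrm{Id})$. Differentiation shows that $\dot R_xR_x^{-1}$ is the upper triangular part, with halved diagonal, of $(R_x^{-1})'(G-\mathrm{Id})R_x^{-1}$. Triangular truncation has norm at most $C\log n$, by dyadic splitting into blocks. Integration over $x\in[0,1]$ gives (5.2).

We may assume that each $\mu_i$ has finite support. Indeed, take conditional expectations over finite partitions on whose cells a basis of $H_L$ has arbitrarily small oscillation. This changes both experiments, and the quantities in (2.4), arbitrarily little. We may also assume $\kappa_\ell\ge1/n$, since $\|v\|^2\le n\|v\|_\infty^2$.

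*Embedding.* Under a measure $\tilde P_0$, let $\pi_t^i$ be independent Wright–Fisher diffusions started at $\mu_i$ (Ethier and Kurtz, 1986, Chapter 10). Thus $\pi_t^i$ is a probability vector, and for every function $v_i$,
$$d(\pi_t^iv_i)=\langle\Gamma_t^iv_i,dB_t^i\rangle,\qquad (\Gamma_t^iv_i)(x)=\sqrt{\pi_t^i(x)}\,\big(v_i(x)-\pi_t^iv_i\big).$$
Here $\pi_t^iv_i$ is the integral of $v_i$, and $B^i$ is a standard Brownian motion with one coordinate for each support point. Put $B=(B^i)_i$ and $\Gamma_tv=(\Gamma_t^iv_i)_i$.

Since $|\Gamma_t^iv_i|^2$ is the variance of $v_i$ under $\pi_t^i$, Itô's formula gives
$$E_0|\Gamma_tv|^2=e^{-t}\|v\|^2.$$
The bounded martingale $\pi_t^i$ therefore converges to a point mass at some $W_i\sim\mu_i$.

Let $\tilde P_\gamma$ have density $\prod_i(1+\gamma_i(W_i))$ with respect to $\tilde P_0$. Then $(W_i)$ is sufficient, so this family is equivalent to the first experiment. The density process is $\prod_i(1+\pi_t^i\gamma_i)$. Hence, under $\tilde P_\gamma$, the motion $B^i$ has drift
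$$u_t^i=\Gamma_t^i\gamma_i/(1+\pi_t^i\gamma_i).$$
The $n$ diffusions remain independent, each with density between $1-\|\gamma\|_\infty$ and $1+\|\gamma\|_\infty$. Thus
$$\big|E_\gamma|\Gamma_tv|^2-e^{-t}\|v\|^2\big|\le\|\gamma\|_\infty e^{-t}\|v\|^2.\tag{5.3}$$

*Rotation.* Choose an orthonormal basis of $H_L$ whose initial segments span the $H_\ell$. Gram–Schmidt gives $\Gamma_t=O_tR_t$ on $H_L$, where $O_t$ is an isometry and $R_t$ is upper triangular with nonnegative diagonal. When a residual vanishes, choose the next column of $O_t$ by a fixed measurable rule. By Lévy's characterization,
$$S=\int_0^\infty e^{-t/2}O_t'\,dB_t$$
is standard normal on $H_L$ under $\tilde P_0$.

Let $\tilde Q_\gamma$ have density $\exp(\langle\gamma,S\rangle-\|\gamma\|^2/2)$. Then $S$ is sufficient and has law $N(\gamma,\mathrm{Id})$, so this family is equivalent to the second experiment. The two families live on one space, and Girsanov's formula gives
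$$\mathrm{KL}(\tilde P_\gamma,\tilde Q_\gamma)=\frac12E_\gamma\int_0^\infty|u_t-e^{-t/2}O_t\gamma|^2\,dt.\tag{5.4}$$

*Bounding (5.4).* By (5.3),
$$E_\gamma\int_0^\infty|u_t-\Gamma_t\gamma|^2dt\le6\|\gamma\|_\infty^2\|\gamma\|^2.\tag{5.5}$$
The restriction $R_t^\ell$ of $R_t$ to $H_\ell$ is a Cholesky factor of the form $v\mapsto|\Gamma_tv|^2$ on $H_\ell$. This form is a sum of independent positive semidefinite forms of norm at most $\kappa_\ell$. So (5.1)–(5.3) yield
$$E_\gamma\|R_t^\ell-e^{-t/2}\mathrm{Id}\|^2\le C\log^2n\,\big(e^{-t}\|\gamma\|_\infty^2+\kappa_\ell\log n+\kappa_\ell^2e^t\log^2n\big).$$
Use this bound for $t\le\log(1/\kappa_\ell)$. For larger $t$ use $E_\gamma|(\Gamma_t-e^{-t/2}O_t)v|^2\le5e^{-t}\|v\|^2$. For $v\in H_\ell$ we obtain
$$E_\gamma\int_0^\infty|(\Gamma_t-e^{-t/2}O_t)v|^2dt\le C\log^4n\,(\kappa_\ell+\|\gamma\|_\infty^2)\|v\|^2.$$
Apply this to each $\gamma^{(\ell)}$ and combine with (5.5) by Minkowski's inequality. Pinsker's inequality then gives (2.4). $\square$

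### Proof of Theorem 2.1 and Theorem 3.6(1)

We treat both designs together. On the grid put $h=0$ and $\Sigma_*=\Sigma_X$. Let $V_i=X_i-h(U_i)$, and let $\nu$ be the sum of the laws of the $U_i$, a measure of mass $n$. Set $\bar s=\min(s,2)$ and
$$\delta=n^{-\alpha/(2\alpha+q)},\qquad\zeta=n^{-(s-1)/(2s+1)}+\delta^{\bar s-1}+n^{-1/3}.$$
Since $\sqrt n\,\delta=n^{q/(4\alpha+2q)}$, the hypotheses imply
$$\delta\le n^{-1/4-c},\qquad\sqrt n\,\delta\zeta\le Cn^{-c}.\tag{5.6}$$
The density $\varphi_*$ is bounded, because $(\log\varphi_*)''$ is bounded. Uniformly over $\mathcal P^s(M)$, we have $|\psi(y)|\le C(1+|y|)$, the tails are exponentially small, and $c\le I(\varphi)\le C$.

**Step 1: splitting the sample.** For a random design, divide the indices into two halves and each half into two quarters.

For the grid we use a difference sequence with entries $\pm1$, the Prouhet–Thue–Morse sequence. Let $r=\lceil\alpha\rceil$, and let $\sigma(i)$ be $1$ or $-1$ as the last $r$ binary digits of $i$ contain an even or odd number of ones. Then
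$$\sum_{0\le i<2^r}\sigma(i)z^i=\prod_{j=0}^{r-1}(1-z^{2^j}),$$
so each complete period annihilates polynomials of degree less than $r$. Assign the grid index $(i_1,\dots,i_q)$ to a half according to the sign $\prod_k\sigma(i_k)$. Divide each half according to the parity of $\lfloor i_1/2\rfloor$.

All but $O(1)$ grid points have a coordinate lying in a complete period. Summing along the first such coordinate shows that the signed sum of $f$ is $O(nm^{-\alpha}+1)=o(\sqrt n)$.

Let half $j$ have $n_j\asymp n$ observations, design measure $\nu_j$ and experiment $\mathcal E^j$. In both designs,
$$\sup_f\Big|\int f\,d\nu_j\Big|=o(\sqrt n).\tag{5.7}$$
Partition $[0,1]^q$ into $D\le cn$ equal cubes. For a polynomial $P$ of degree less than $\alpha$ and any one cube $Q$,
$$\sup_QP^2\le C\,\frac Dn\int_QP^2\,d\nu_j.\tag{5.8}$$
Indeed, $|P|$ exceeds half its maximum on a subcube of fixed relative size, and that subcube has mass at least $cn/D$. The same bound holds for each quarter.

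We use dyadic partitions with $D_0<\dots<D_L$ cubes, where $D_{\ell+1}=2^qD_\ell$, $D_0\asymp\sqrt n$ and $D_L\asymp n$, subject to (5.8). Let $\bar h$ be the conditional mean of $h(U)$ on the coarsest partition. Choose $t_n\to\infty$ with $t_n\le\log n$ and $t_n^2E|h(U)-\bar h(U)|^2\to0$.

For $\vartheta_0\in\Theta$, let $N(\vartheta_0)$ consist of all $\vartheta\in\Theta$ with
$$\begin{gathered}|\beta-\beta_0|\le t_n/\sqrt n,\qquad \|f-f_0\|_\infty\le\delta\log^An,\\ \|w-w_0\|_\infty\le(\delta+n^{-1/3})\log^An,\qquad \|\psi-\psi_0\|_{L^2(\varphi_*)}\le\zeta\log^An,\end{gathered}$$
where $A$ is a sufficiently large constant. On this set $|I(\varphi)-I(\varphi_0)|\lesssim\zeta$.

For $J>0$, let $\mathcal G^j(J)$ consist of three independent parts: $n_j$ draws from $\varphi$, a vector $b_j\sim N(\beta,(n_jJ\Sigma_*)^{-1})$, and a standard Gaussian shift $Z_j$ on $L^2(J\nu_j)$ with mean $g$. We call $J$ the precision.

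**Step 2: preliminary estimators.** We claim that each of $\mathcal E^j$ and $\mathcal G^j(J)$, $c\le J\le C$, admits a countably valued estimator $\hat\vartheta\in\Theta$ with $P_\vartheta(\vartheta\in N(\hat\vartheta))\to1$ uniformly.

In $\mathcal E^j$, use the first quarter to compute $\tilde\beta=(\sum V_iX_i')^{-1}\sum V_iY_i$. Its error is $O_P(n^{-1/2})$. Fit a polynomial of degree less than $\alpha$ to $Y_i-X_i'\tilde\beta$ on each of $D\asymp n^{q/(2\alpha+q)}$ cubes.

By (5.8), and concentration of the Gram matrices for a random design, each fitted value has $O(n/D)$ weights of size $O(D/n)$. The bias is $O(\delta)$, and Bernstein's inequality bounds the maximal noise by $\lesssim\delta$. The fit estimates $a+f$. Subtracting its $\nu$-mean gives $\|\tilde f-f\|_\infty\lesssim\delta$ with probability tending to one.

Condition on the first quarter and on all covariates. The residuals in the second quarter are independent, with densities $\varphi(\cdot-d_i)$ and $|d_i|\lesssim\delta$. On $|y|\le\log^2n$ we have $|\varphi(y-d_i)/\varphi(y)-1|\lesssim\delta$, and the remaining mass is $o(n^{-10})$. The histogram $\tilde w$ of their $F_*$-transforms, with $\lceil n^{1/3}\rceil$ bins and truncated below at $1/M$, therefore satisfies $\|\tilde w-w\|_\infty\lesssim\delta+n^{-1/3}$ with probability tending to one.

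Let $\tilde\varphi$ be a kernel density estimator from the same residuals, with a smooth compactly supported kernel of order at least $s$ and bandwidth $\tau=n^{-1/(2s+1)}$. For $|y|\le\log^2n$, the Lipschitz norm of index $s$ of $\varphi$ within distance $n^{-c}$ of $y$ is $\lesssim\varphi_*(y)$. So $\tilde\varphi'(y)$ has bias $\lesssim\varphi_*(y)(\tau^{s-1}+\delta^{\bar s-1})$ and variance $\lesssim\varphi_*(y)/(n\tau^3)$. It follows that
$$\tilde\psi(y)=-1\{|y|\le\log^2n\}\,\frac{\tilde\varphi'(y)}{\varphi_*(y)\tilde w(F_*(y))}$$
has $L^2(\varphi_*)$ error $\lesssim\zeta$ with probability tending to one.

For each component, choose the first element of a countable dense subset of its parameter set that lies within half the radii of $N$ from these estimates. This gives $\hat\vartheta$.

In $\mathcal G^j(J)$, use $b_j$ for $\beta$, project $Z_j-h'b_j$ on the same piecewise polynomials, and use the direct sample in place of the residuals. The same bounds apply, which proves the claim. Moreover $I(\hat\varphi)$, computed from a direct sample alone, satisfies (2.3) by (5.6).

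**Step 3: local equivalence.** Fix $\vartheta_0$. Truncate $\psi_0$ at $\pm\log^2n$ and center it under $\varphi_0$; call the result $\bar\psi$. Then $\|\bar\psi-\psi_0\|_{L^2(\varphi_*)}=o(n^{-10})$. Put $J(\vartheta_0)=\int\bar\psi^2\varphi_0$. We show that, uniformly in $\vartheta_0$,
$$\Delta\big(\mathcal E^j,\mathcal G^j(J(\vartheta_0))\big)\to0\quad\text{on }N(\vartheta_0).\tag{5.9}$$

Given the covariates, $e_i=Y_i-X_i'\beta_0-f_0(U_i)$ has density $\varphi(\cdot-d_i)$, where
$$d_i=V_i'(\beta-\beta_0)+(g-g_0)(U_i),\qquad|d_i|\lesssim\delta.$$
Let $\mu_i$ be the law of $(X_i,U_i,e_i)$ under $\vartheta_0$, and define
$$\gamma_i=(\varphi/\varphi_0-1)(e_i)+d_i\bar\psi(e_i).$$
We have
$$(\sqrt\varphi)'=(\sqrt{\varphi_*})'\cdot(\sqrt w\circ F_*)+\varphi_*^{3/2}\cdot\big((\sqrt w)'\circ F_*\big).$$
Each term is a fixed function in the Sobolev space $H^1(\mathbb R)$ times a bounded function that is Hölder of exponent $\bar s-1$. Hence
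$$\big\|\sqrt{\varphi(\cdot-d)}-\sqrt\varphi\,(1+d\psi/2)\big\|_2\le C|d|^{\bar s},\qquad |d|\le1.$$
Also $(1+\gamma_i)\varphi_0=\varphi\,(1+d_i\bar\psi\varphi_0/\varphi)$. Expanding its square root, we find that its Hellinger distance from $\varphi(\cdot-d_i)$ is
$$\lesssim\delta^{\bar s}+\delta\,\|\psi-\bar\psi\varphi_0/\varphi\|_{L^2(\varphi)}\lesssim\delta\zeta.$$
By (5.6), we may replace $\mathcal E^j$ by $\bigotimes_i(1+\gamma_i)\mu_i$.

Let $H_\ell$ consist of the vectors with entries
$$v(F_*(e_i))+P(U_i)\bar\psi(e_i)+V_i't\,\bar\psi(e_i).\tag{5.10}$$
Here $v$ is a step function on $D_\ell$ equal intervals with $\int vw_0=0$. The function $P$ is a piecewise polynomial of degree less than $\alpha$ on the $D_\ell$ cubes with $\int P\,d\nu_j=0$, and $t\in\mathbb R^p$. The three summands are orthogonal, because $P$ is centered and $E(V_i\mid U_i)=0$. By (5.8) we can take $\kappa_\ell\lesssim D_\ell/n$.

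In $\gamma$, replace $h$ by $\bar h$ and subtract from $f-f_0$ its $\nu_j$-mean. By (5.7) and the choice of $t_n$, this changes $\gamma$ by $o(1)$ in norm.

Put $\rho=\min(\alpha/q,1)>1/2$. The function $w/w_0-1$ is Lipschitz and $f-f_0\in\Lambda^\alpha(2M)$. After centering, both have centered approximations at level $\ell$ with uniform error $CD_\ell^{-\rho}$. Taking successive differences gives $\gamma^{(\ell)}\in H_\ell$ with
$$\|\gamma^{(0)}\|\lesssim n^{1/4-c},\qquad\|\gamma^{(\ell)}\|\le C\sqrt n\,D_\ell^{-\rho}\quad(\ell\ge1).$$
Their sum has supremum norm $\lesssim n^{-1/4-c}$ and is within $Cn^{1/2-\rho}+o(1)=o(1)$ of $\gamma$ in norm. Such a change costs $o(1)$ in Hellinger distance. The bound (2.4) for the sum is
$$\lesssim n^{-c}+\sum_{\ell\ge1}D_\ell^{1/2-\rho}\lesssim n^{-c}.$$

By orthogonality, the resulting Gaussian shift is a product of three shifts. Undoing the approximations in each factor changes its mean by $o(1)$ in norm. The second and third factors then become $Z_j$ and $b_j$, with precision $J(\vartheta_0)$. Apply Lemma 2.3 once more, with only the first summand in (5.10). This converts the first factor into $n_j$ draws from $\varphi$, and proves (5.9).

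**Step 4: global equivalence.** We first note that the precision can be adjusted. Subtract from $(b_j,Z_j)$ its mean under $\vartheta_0$, multiply by $\sqrt{J/J'}$, and add that mean back. This invertible map changes the precision from $J$ to $J'$. On $N(\vartheta_0)$, the resulting error in the mean costs
$$\lesssim|J-J'|\sqrt n\,\delta\tag{5.11}$$
in total variation. With probability tending to one, every precision used below is within $n^{-\kappa'}$ of $I(\varphi)$ for some $\kappa'>q/(4\alpha+2q)$. So (5.11) tends to zero.

We now follow the two-sample scheme of Nussbaum (1996). In each replacement, the kernels in both directions are selected by data that the replacement leaves untouched. The error is bounded by (5.9) or (5.11), plus the probability that a preliminary estimate fails.

1. Using $\hat\vartheta_1$ from $\mathcal E^1$, replace $\mathcal E^2$ by $\mathcal G^2(J(\hat\vartheta_1))$.
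2. Using $\hat\vartheta_1$ as center, change its precision to $I_2=I(\hat\varphi)$, computed from its own direct sample. The two halves are now independent.
3. Using $\hat\vartheta_2$ from $\mathcal G^2(I_2)$, replace $\mathcal E^1$ by $\mathcal G^1(J(\hat\vartheta_2))$.
4. Compute $\hat I$ from the two direct samples together. Using $\hat\vartheta_2$ as center, change the first precision to $\hat I$.
5. Using a preliminary estimator from $\mathcal G^1(\hat I)$ as center, change the second precision to $\hat I$.

Both halves now have precision $\hat I$. Pooling them is a sufficient reduction and gives $\mathcal G_n$. $\square$

### Proof of Theorem 2.2 and Theorem 3.6(2)

**Step 1: a curved Gaussian submodel.** The hypothesis is equivalent to $q/(2\alpha+q)+3/(2s+1)>1$. Choose positive $u_1<q/(2\alpha+q)$ and $u_2<1/(2s+1)$ with $u_1+3u_2=1$. Note that $u_1<1/2$ and $u_2<1/3$. Take integers $k\asymp n^{u_1}$, a $q$th power, and $K\asymp n^{u_2}\log n$. Then
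$$\lambda^2:=kK^3/n\asymp\log^3n.$$

Divide $[0,1]^q$ into $k$ equal cubes. In cube $j$, combine two disjoint smooth bumps into a function $\phi_j$ with $\int\phi_j\,d\nu=0$ and $\int\phi_j^2\,d\nu=1$.

Let $\psi_*$ be the score of $\varphi_*$. In the interval $((l-1)/K,l/K)$, combine three disjoint translates of a rescaled smooth bump into a function $\chi_l$ with
$$\int\chi_l\varphi_*=\int\chi_l\psi_*'\varphi_*=0,\qquad n\int\chi_l^2\varphi_*=1.$$
Put $\tau_l=-(\varphi_*\chi_l)'/\varphi_*$. Integration by parts shows that $\tau_l$ is orthogonal to $1$ and to $\psi_*$ in $L^2(\varphi_*)$. Also $\int\tau_l^2\varphi_*\asymp K^2/n$.

Define $\bar\psi$ and $J$ from $\varphi_*$ as in Step 3 above. On $[0,1]$, $\bar\psi$ differs from $\psi_*$ by a constant, so $\tau_l$ is orthogonal to $\bar\psi$ too.

For $\theta\in\mathbb R^k$ and $\eta\in\mathbb R^K$, with all coordinates at most $\log n$ in absolute value, set
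$$\beta=0,\qquad f=J^{-1/2}\sum_j\theta_j\phi_j,\qquad\varphi=\varphi_*\Big(1+\sum_l\eta_l\chi_l\Big).$$
The Lipschitz norms of the two perturbations are $\lesssim k^{\alpha/q+1/2}n^{-1/2}$ and $\lesssim K^{s+1/2}n^{-1/2}$. Both tend to zero, so this box of parameters lies in $\Theta$ for large $n$.

With $d=f(U_i)$, Taylor's formula gives $\varphi(y-d)/\varphi_*(y)=1+\gamma_i+r_i$, where
$$\gamma_i=\sum_l\eta_l\chi_l(y)+d\,\bar\psi(y)+d\sum_l\eta_l\tau_l(y).$$
On $|y|\le c\log^2n$, whose complement has mass $o(n^{-10})$,
$$\sqrt n\,|r_i|\lesssim\frac k{\sqrt n}\Big(1+\frac{K^{5/2}}{\sqrt n}\Big)=\frac k{\sqrt n}+\frac{\lambda^2}{\sqrt K}\le n^{-c}.$$
The remainder may therefore be dropped.

The vectors $\chi_l$, $\phi_j\bar\psi$ and $\phi_j\tau_l$ are mutually orthogonal. Let $H_0$ be spanned by the first two families and $H_1$ by all three. Disjointness of supports gives
$$\kappa_0\lesssim\frac{k+K}n,\quad\|\gamma^{(0)}\|^2\lesssim k+K,\quad\kappa_1\lesssim\frac{kK}n,\quad\|\gamma^{(1)}\|\lesssim1,\quad\|\gamma\|_\infty^2\lesssim\frac{k+K}n.$$
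By Lemma 2.3, the submodel is asymptotically equivalent to observing $D=(x,y,z)$, where
$$x=\theta+\xi_1,\qquad y=\eta+\xi_2,\qquad z=\theta(L\eta)'+\Xi.\tag{5.12}$$
All noise entries are independent standard normal, $z$ is a $k\times K$ matrix, and $L$ is diagonal with entries $L_l\asymp K/\sqrt n$.

**Step 2: an event of high probability.** Give $(\theta,\eta)$ the standard normal prior. Its mass outside the box tends to zero. Given $(D,\eta)$, the vector $\theta$ is normal with covariance $(2+|L\eta|^2)^{-1}\mathrm{Id}$ and mean
$$\frac{x+zL\eta}{2+|L\eta|^2}.$$
Given $(D,\theta)$, the coordinates of $\eta$ are independent normal, with variances $(2+L_l^2|\theta|^2)^{-1}$ and means $(y+Lz'\theta)_l/(2+L_l^2|\theta|^2)$.

By (5.12), these mean vectors are within $O_P(\lambda)$ of $x/2$ and $y/2$. All the variances lie in
$$\big[\,1/2-O_P(\lambda^2/\min(k,K)),\ 1/2\,\big].\tag{5.13}$$

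Put $r_1=\theta-x/2$, $r_2=\eta-y/2$, $r=(r_1',r_2')'$, and
$$Q=\begin{pmatrix}Q_1&-z\\-z'&Q_2\end{pmatrix},\qquad Q_1=(zz')^{1/2},\quad Q_2=(z'z)^{1/2}.$$
The singular value decomposition shows that $Q$ is positive semidefinite, with
$$\|Q\|_F=2\|z\|_F,\qquad\operatorname{tr}Q\le2\sqrt{\min(k,K)}\,\|z\|_F.\tag{5.14}$$
Consider the event
$$\mathcal A=\big\{r'Qr<\tfrac12\operatorname{tr}Q-\sqrt\lambda\,\|z\|_F\big\}.$$

We have $\|z\|_F/\sqrt{kK}\to1$ in probability and $\|z\|=O_P(\sqrt k+\sqrt K)$. The conditional normal laws give, for $i=1,2$,
$$r_i'Q_ir_i\le\tfrac12\operatorname{tr}Q_i+O_P\big(\|z\|_F+\lambda^2\|z\|\big)=\tfrac12\operatorname{tr}Q_i+O_P(\sqrt{kK}).$$
On the other hand,
$$r_1'zr_2=(r_1'\theta)(\eta'Lr_2)+r_1'\Xi r_2=\frac{k\operatorname{tr}L}4\,(1+o_P(1))+O_P(\sqrt{kK}),$$
and $k\operatorname{tr}L\asymp\lambda\sqrt{kK}$. Since $\lambda\to\infty$, the probability of $\mathcal A$ tends to one.

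**Step 3: a separated experiment cannot reproduce this event.** Suppose that $\Delta(\mathcal E_n,\mathcal F_n)<\epsilon$ along a subsequence. On the box there are then kernels in both directions between (5.12) and $\mathcal F_n$, with errors at most $\epsilon+o(1)$.

Draw $(\theta,\eta,D)$ as in Step 2. Pass $D$ through the first kernel to obtain $\omega$, and pass $\omega$ through the second to obtain $\tilde D$. Put $T=(\omega,\tilde D)$ and let $P$ be the law of $(\theta,\eta,T)$. Let $\tilde{\mathcal A}$ be the event $\mathcal A$ computed from $\tilde D$. Then
$$P(\tilde{\mathcal A})\ge1-2\epsilon-o(1).\tag{5.15}$$

Let $P^\circ$ be the corresponding law when the prior is conditioned on the box and $\omega$ is drawn from $\mathcal F_n$ itself. It is within $\epsilon+o(1)$ of $P$. Both the prior and the likelihood factor, so $\theta$ and $\eta$ are independent given $T$ under $P^\circ$.

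Define $P^\perp$ by drawing $T$ from $P$, and then drawing $\theta$ and $\eta$ independently from their conditional laws under $P$. For either vector, the expected distance between its conditional laws under $P$ and $P^\circ$ is at most $2\epsilon+o(1)$. Thus $P^\perp$ is within $5\epsilon+o(1)$ of $P^\circ$, and within $6\epsilon+o(1)$ of $P$.

Under $P$, the variable $T$ is generated from $D$ alone. The conditional law of each of $\theta$ and $\eta$ given $T$ is therefore a mixture of the normal laws in Step 2.

Under $P^\perp$, condition on $T$ and on both mixing variables, and compute $r$, $Q$ and $z$ from $\tilde D$. Then $r$ is normal with a diagonal covariance $\Sigma$ whose entries satisfy (5.13). By (5.14),
$$\operatorname{tr}(Q\Sigma)\ge\tfrac12\operatorname{tr}Q-o_P(1)\|z\|_F.$$
The event $\tilde{\mathcal A}$ places $r$ in a symmetric convex set. By Anderson (1955), its probability is largest when $r$ has mean zero. In that case $r'Qr$ has mean $\operatorname{tr}(Q\Sigma)$ and variance at most $2\|z\|_F^2$. Chebyshev's inequality gives $P^\perp(\tilde{\mathcal A})\to0$.

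Together with (5.15), this yields $1-2\epsilon\le6\epsilon$, so $\epsilon\ge1/8$. $\square$

### Proof of Theorem 4.8

In $\mathcal G_n$, given $(e^*,Z)$, the statistic $T$ has the law $\chi_r^2(\eta\hat I/I(\varphi))$. Under $H_0$ this is $\chi_r^2$, so the first statement holds exactly in $\mathcal G_n$.

Next, $\hat I/I(\varphi)\to1$ in probability, uniformly. The function $x\mapsto P(\chi_r^2(e^x)>t)$ is continuous and has limits at $\pm\infty$, so it is uniformly continuous. This proves the second statement in $\mathcal G_n$. Theorems 2.1 and 3.6(1) transfer both statements to $\mathcal E_n$. $\square$
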